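# Tails of Lipschitz Flows without Concentration Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liang, Hodgkinson and Mahoney (2022) states that bi-Lipschitz flows preserve exponential-type and logarithmic-type tail classes. Its published proof uses concentration functions. We give a proof consisting of one inclusion of events and a substitution, which quotes no other result and needs only linear growth of the flow. One case of the printed statement is false: for logarithmic-type tails of class index $p>1$, the map $x\mapsto 2x$ is a counterexample. We prove every other case as stated, and we prove the false case with an arbitrarily small, unavoidable loss in the tail parameter. We then show that the accompanying claim on tail isotropy is also false as printed, and give short proofs of corrected versions.

## 1 Introduction

A normalizing flow represents a distribution as the law of $f(X)$, where $X$ is drawn from a simple base distribution and $f$ is a learned bijection. When the target is fat-tailed, it matters how much $f$ can alter the tails of $X$. Liang, Hodgkinson and Mahoney (2022), cited below as LHM, sort tails into exponential-type and logarithmic-type classes. Their main theorem (LHM, Theorem 3.2) asserts that a bi-Lipschitz flow cannot leave these classes. From it they derive that such flows preserve tail isotropy (LHM, Proposition 3.6 and Theorem A.2).

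Their proof passes from the tail of $X$ to its concentration function, transports that function by Proposition 1.3 of Ledoux (2001), and then recentres from a median of $f(X)$ to the origin. All three steps can be dropped. The tail classes measure only distance from the origin, and a Lipschitz map increases a large distance by at most a constant factor $K$. Thus, for large $r$,

$$\mathbb P(|f(X)|\ge r)\le \mathbb P(|X|\ge r/K). \tag{1}$$

Substituting the definition of each class into (1) proves the theorem (Theorem 3.2).

This route also shows that the printed theorem needs a correction. **Closure of $\overline{\mathcal L^p_\alpha}$ is false for every $p>1$** (Section 4.1), so we cannot prove that case as stated. We prove it with $\alpha$ replaced by any smaller number, and we determine exactly which maps retain $\alpha$ (Proposition 3.5). All other cases, including sub-Gaussian, sub-exponential and power-law tails, are proved in full and under a weaker hypothesis.

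The isotropy claim fails as well (Section 4.2). Propositions 3.6 and 3.7 replace it. They play no part in the proof of the main theorem.

### Related Work

**Tails of Lipschitz maps.** The closest argument to ours is that of Wiese et al. (2019, Theorem 1). They begin with $|f(x)|\le |f(0)|+L|x|$ and then apply a union bound over i.i.d. input coordinates to control each output marginal. Our starting inequality is theirs. We keep the norm intact, which removes both the union bound and the i.i.d. hypothesis, and we show that nothing more is needed for the classes of LHM. That rescaling preserves the class index of an exponential-type tail is standard (Vladimirova et al., 2020).

Jaini et al. (2020) use moment generating functions to show that light tails stay light. Han et al. (2025) restate the theorem of LHM with slowly varying factors in the definitions. Tam and Dunson (2025) use concentration to obtain dimension-free constants for Gaussian inputs. Inequality (1) does not give such constants, and the closure theorem does not ask for them. Table 1 compares the arguments.

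| Argument | Ingredients | Scope |
|---|---|---|
| Wiese et al. | growth bound, union bound | marginal tails, i.i.d. inputs |
| Jaini et al. | Lipschitz bound, moment generating functions | light versus heavy tails |
| LHM | concentration functions, Ledoux's proposition, medians, recentring | tail classes, Lipschitz maps |
| This paper | growth bound | tail classes, maps of linear growth |

*Table 1. Arguments that bound the tails of a pushforward.*

**Direction-dependent tails.** Laszkiewicz et al. (2022) show, under a condition on the copula, that triangular affine maps keep all marginals heavy-tailed. Han et al. (2025, Theorem 2.2) study marginal indices by letting one input grow while the others stay bounded. We use that device in Proposition 3.6(b). The counterexample in Section 4.2 rests on the classical fact that a minimum of independent power-law variables has a larger index than any of them (Resnick, 2002; Jessen and Mikosch, 2006). What we add is that two coupling layers compute this minimum.

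## 2 Flows and fat tails

### 2.1 Transport maps

Write $|\cdot|$ for the Euclidean norm. A bijection $f$ of $\mathbb R^d$ is *bi-Lipschitz* if $f$ and $f^{-1}$ are both $L$-Lipschitz for some $L\ge1$. This is the standing hypothesis of LHM.

An *additive coupling layer* $(u,w)\mapsto(u+b(w),w)$ with $b$ Lipschitz (Dinh et al., 2014) is bi-Lipschitz, since its inverse has the same form with $-b$. A bijection $f$ is *triangular* if, for each $j$, the $j$-th coordinates of $f$ and $f^{-1}$ depend only on the first $j$ inputs. Autoregressive layers that share one ordering of the variables compose to a triangular map.

### 2.2 Tail classes

The following classes are those of LHM (Definition 2.3). All asymptotics are as $r\to\infty$.

**Definition 2.1 (Tail classes).** Let $\alpha,p>0$. A random variable or vector $X$ belongs to

- $\overline{\mathcal E^p_\alpha}$ if $\mathbb P(|X|\ge r)=O(e^{-\alpha r^p})$;
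- $\overline{\mathcal L^p_\alpha}$ if $\mathbb P(|X|\ge r)=O(e^{-\alpha(\log r)^p})$.

The classes $\mathcal E^p_\alpha$ and $\mathcal L^p_\alpha$ have $\Theta$ in place of $O$. Set $\overline{\mathcal E^p}=\bigcup_{\alpha>0}\overline{\mathcal E^p_\alpha}$ and $\overline{\mathcal L^p}=\bigcup_{\alpha>0}\overline{\mathcal L^p_\alpha}$. A class is *closed under $f$* if it contains $f(X)$ whenever it contains $X$.

Here $p$ is the *class index* and $\alpha$ is the *tail parameter*. Power laws with exponent $\alpha$ form the class $\mathcal L^1_\alpha$.

## 3 Tail behavior under linear growth

We state the results here and prove them in Appendix A. The closure theorem uses only the following property of the flow.

**Assumption 3.1 (Linear growth).** The map $f:\mathbb R^d\to\mathbb R^{d'}$ is Borel, and there are $R\ge0$ and $K\ge1$ such that $|f(x)|\le\max\{R,K|x|\}$ for all $x$.

Every $L$-Lipschitz map, with $L\ge 1$, satisfies this, because

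$$|f(x)|\le|f(0)|+L|x|\le\max\{2|f(0)|,\,2L|x|\}.$$

So does every affine autoregressive layer with bounded scales and Lipschitz shifts. Such layers appear in Table 1 of LHM but need not be Lipschitz, as $(x_1,x_2)\mapsto(x_1,e^{\sin x_1}x_2)$ shows.

### 3.1 Closure of the tail classes

**Theorem 3.2 (Closure under linear growth).** *Let $f$ satisfy Assumption 3.1, and let $\alpha,p>0$.*

*(a) If $X\in\overline{\mathcal E^p_\alpha}$, then $f(X)\in\overline{\mathcal E^p_{\alpha/K^p}}$. Hence $\overline{\mathcal E^p}$ is closed under $f$.*

*(b) If $p\le1$, then $\overline{\mathcal L^p_\alpha}$ is closed under $f$.*

*(c) If $p>1$ and $X\in\overline{\mathcal L^p_\alpha}$, then $f(X)\in\overline{\mathcal L^p_\beta}$ for every $\beta\in(0,\alpha)$. Hence $\overline{\mathcal L^p}$ is closed under $f$.*

Parts (a) and (b) give the theorem of LHM for every class for which it is true. In (c) one cannot take $\beta=\alpha$, by Section 4.1.

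For an $L$-Lipschitz map, any $K>L$ is admissible, with $R=K|f(0)|/(K-L)$. Part (a) therefore gives every tail parameter below $\alpha/L^p$. The map $x\mapsto Lx$ shows that this threshold cannot be raised.

The same inclusion gives the two corollaries of LHM. The first needs the same correction for $p>1$, but no smoothness.

**Corollary 3.3 (Two-sided closure).** *Let $f$ be a bijection such that $f$ and $f^{-1}$ satisfy Assumption 3.1. If $p\le1$, then $\mathcal L^p_\alpha$ is closed under $f$. For every $p>0$, the property*

$$-\log\mathbb P(|X|\ge r)\,/\,(\log r)^p\to\alpha$$

*passes from $X$ to $f(X)$.*

**Corollary 3.4 (Polynomial maps).** *If $f$ is a polynomial map of degree at most $k$, where $k\ge1$, and $X\in\overline{\mathcal E^p}$, then $f(X)\in\overline{\mathcal E^{p/k}}$. In particular, $f(X)$ lies in no class $\mathcal L^q_\beta$.*

Closure of a logarithmic-type class is in fact equivalent to a growth condition. Write $\log_+r=\log\max\{1,r\}$.

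**Proposition 3.5 (Exact criterion).** *Let $\alpha,p>0$. The class $\overline{\mathcal L^p_\alpha}$ is closed under a Borel map $f$ if and only if*

$$\sup_x\big[(\log_+|f(x)|)^p-(\log_+|x|)^p\big]<\infty .$$

For $p=1$ this condition is Assumption 3.1, so the hypothesis of Theorem 3.2 cannot be weakened. For $p>1$ it forces $\limsup_{|x|\to\infty}|f(x)|/|x|\le1$.

### 3.2 Multivariate tails and isotropy

For a unit vector $v$, LHM define the directional tail parameter

$$\alpha_Y(v)=-\lim_{r\to\infty}\frac{\log\mathbb P(\langle v,Y\rangle\ge r)}{\log r},$$

and call $Y$ tail-isotropic if it is constant. We call $Y$ *$\nu$-isotropic* if $\mathbb P(\langle v,Y\rangle\ge r)=\Theta(r^{-\nu})$ for every unit $v$. This implies $\alpha_Y\equiv\nu$. Let $\mu_\nu$ be the product of $d$ Student $t$ laws with $\nu$ degrees of freedom, which is the base of a tail-adaptive flow.

LHM assert that bi-Lipschitz maps preserve tail isotropy whenever $\nu$ is not an integer. This fails for $\mu_\nu$ itself (Section 4.2). It becomes true under a further condition on either the base or the map, and then $\nu$ may be an integer.

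**Proposition 3.6 (Preservation of isotropy).** *Let $f$ be bi-Lipschitz and let $\nu>0$.*

*(a) Suppose that $X\in\overline{\mathcal L^1_\nu}$ and that, for every $\varepsilon>0$,*

$$\liminf_{r\to\infty}\ \inf_{|z|\le r}\ r^\nu\,\mathbb P(|X-z|\le\varepsilon r)>0. \tag{2}$$

*Then $f(X)$ is $\nu$-isotropic.*

*(b) If $X\sim\mu_\nu$ and $f$ is triangular, then $f(X)$ is $\nu$-isotropic.*

*(c) If $X\sim\mu_\nu$, there are $c,C>0$ such that, for all unit $v$ and all large $r$,*

$$c\,r^{-d\nu}\le\mathbb P(\langle v,f(X)\rangle\ge r)\le C\,r^{-\nu}.$$

Part (a) applies to every density comparable to $(1+|x|)^{-d-\nu}$, such as the multivariate $t$ density. Part (c) confirms a practical conclusion of LHM: a bi-Lipschitz flow on the base $\mu_\nu$ has no direction with Gaussian tails.

The proof in LHM works with regularly varying bases, and among these part (a) is best possible. Say that $X$ has *tail measure* $m$ if the following hold.

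- $m$ is a nonzero measure on $\mathbb R^d\setminus\{0\}$, finite on $\{|x|\ge1\}$, with $m(tA)=t^{-\nu}m(A)$ for all $t>0$ and Borel $A$.
- For open $G$ and closed $F$ bounded away from the origin,

$$\liminf_{r\to\infty} r^\nu\mathbb P(X/r\in G)\ge m(G),\qquad \limsup_{r\to\infty} r^\nu\mathbb P(X/r\in F)\le m(F).$$

**Proposition 3.7 (Regularly varying bases).** *Let $X$ have tail measure $m$. Then the following are equivalent:*

*(i) $m$ has full support;*

*(ii) condition (2) holds for every $\varepsilon>0$;*

*(iii) $f(X)$ is $\nu$-isotropic for every bi-Lipschitz $f$.*

## 4 Counterexamples

### 4.1 Doubling a logarithmic-type variable

Fix $p>1$ and $\alpha>0$. Let $X\ge1$ satisfy $\mathbb P(X\ge r)=e^{-\alpha(\log r)^p}$ for $r\ge1$, and let $f(x)=2x$. This map is smooth, bi-Lipschitz and without critical points. It is the inverse autoregressive layer in Table 1 of LHM with log-scale $\log 2$ and zero shift. By convexity of $t\mapsto t^p$,

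$$\frac{\mathbb P(f(X)\ge2r)}{e^{-\alpha(\log 2r)^p}}
=e^{\alpha[(\log r+\log2)^p-(\log r)^p]}
\ge e^{\alpha p(\log 2)(\log r)^{p-1}}\longrightarrow\infty .$$

So $X\in\mathcal L^p_\alpha$ but $f(X)\notin\overline{\mathcal L^p_\alpha}$. This refutes the logarithmic-type case $p>1$ of Theorem 3.2 and Corollary 3.3 in LHM.

### 4.2 Anisotropy from two coupling layers

Let $d\ge2$, $\nu>0$ and $X\sim\mu_\nu$. This base is $\nu$-isotropic, by Proposition 3.6(b) applied to the identity. Apply the additive coupling layers

$$x\mapsto(x_1,\,x_2-x_1,\dots,x_d-x_1),\qquad u\mapsto\big(u_1+\min\{0,u_2,\dots,u_d\},\,u_2,\dots,u_d\big)$$

in turn. The output $Y$ has $Y_1=\min_iX_i$. Therefore

$$\mathbb P(Y_1\ge r)=\mathbb P(X_1\ge r)^d=\Theta(r^{-d\nu}),\qquad \mathbb P(Y_1\le-r)=\Theta(r^{-\nu}).$$

Thus $\alpha_Y(e_1)=d\nu$ and $\alpha_Y(-e_1)=\nu$. This refutes Proposition 3.6 of LHM, and it shows that both bounds in our Proposition 3.6(c) are attained.

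The example also refutes their Theorem A.2, which assumes that $r^\nu\mathbb P(|\langle v,X\rangle|>r)$ has a positive finite limit for each $v$. If independent variables have right tails asymptotic to $a r^{-\nu}$ and $b r^{-\nu}$, then their sum has right tail asymptotic to $(a+b)r^{-\nu}$ (Feller, 1971, Section VIII.8). So for our $X$ the limit is a positive multiple of $\sum_i|v_i|^\nu$.

Passing to two-sided tails does not rescue the claim. For $d=3$, replace the minimum by the median. Then $|Y_1|\ge r$ requires two coordinates of $X$ of size at least $r$, an event of probability $O(r^{-2\nu})$. Meanwhile $Y_2=X_2-X_1$ still has exponent $\nu$.

## 5 Conclusion

Closure of tail classes under Lipschitz flows follows from linear growth alone, and for power laws linear growth is also necessary. The tail parameter of a logarithmic-type class is retained under all such maps exactly when $p\le1$. Isotropy is more delicate, because a flow can bend the directions in which the base places its extremes. It is preserved when the base spreads its extremes over all directions, or when the base is $\mu_\nu$ and the flow is triangular.

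## A Proofs

**Proof of Theorem 3.2.** Let $r>\max\{R,K\}$. If $|f(x)|\ge r$, then $K|x|\ge r$. This gives (1):

$$\mathbb P(|f(X)|\ge r)\le\mathbb P(|X|\ge r/K).$$

In (a), the right side is $O(e^{-(\alpha/K^p)r^p})$. In (b) and (c), it is $O(e^{-\alpha(\log r-\log K)^p})$. If $p\le1$, subadditivity of $t\mapsto t^p$ gives $(\log r-\log K)^p\ge(\log r)^p-(\log K)^p$, which proves (b). If $\beta<\alpha$, then $\alpha(\log r-\log K)^p\ge\beta(\log r)^p$ for large $r$, which proves (c). ∎

**Proof of Corollary 3.3.** Choose $K$ to serve for both maps. Apply (1) to $f$ and $X$, and then to $f^{-1}$ and $f(X)$. For large $r$,

$$\mathbb P(|X|\ge Kr)\le\mathbb P(|f(X)|\ge r)\le\mathbb P(|X|\ge r/K).$$

If $p\le1$, then $(\log r\pm\log K)^p$ differs from $(\log r)^p$ by at most $(\log K)^p$, which gives the first claim. For every $p$ their ratio tends to $1$, which gives the second. ∎

**Proof of Corollary 3.4.** For some $K\ge1$ we have $|f(x)|\le K\max\{1,|x|^k\}$. Hence $\mathbb P(|f(X)|\ge r)\le\mathbb P(|X|\ge(r/K)^{1/k})$ for $r>K$. The right side is $O(e^{-cr^{p/k}})$ for some $c>0$, and this is $o(e^{-\beta(\log r)^q})$ for all $\beta,q>0$. ∎

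**Proof of Proposition 3.5.** Put $h(r)=\alpha(\log_+r)^p$.

Suppose that $h(|f(x)|)\le h(|x|)+c$ for all $x$. For large $r$, define $s>1$ by $h(s)=h(r)-c$. Then $|f(x)|\ge r$ implies $|x|\ge s$. So for $X\in\overline{\mathcal L^p_\alpha}$,

$$\mathbb P(|f(X)|\ge r)\le\mathbb P(|X|\ge s)=O(e^{-h(s)})=O(e^{-h(r)}).$$

If no such $c$ exists, choose $x_n$ with $h(|f(x_n)|)\ge h(|x_n|)+2n$ for each $n\ge1$. The weights $w_n=e^{-n-h(|x_n|)}$ sum to less than $1$. Let $X$ have law $\sum_nw_n\delta_{x_n}+(1-\sum_nw_n)\delta_0$. For $r>0$,

$$\mathbb P(|X|\ge r)\le\sum_{n\ge1}e^{-n-h(r)}\le e^{-h(r)},$$

so $X\in\overline{\mathcal L^p_\alpha}$. But $r_n=|f(x_n)|$ tends to infinity, and $\mathbb P(|f(X)|\ge r_n)\ge w_n\ge e^{n}e^{-h(r_n)}$. Hence $f(X)\notin\overline{\mathcal L^p_\alpha}$. ∎

**Proof of Proposition 3.6.** In all three parts $X\in\overline{\mathcal L^1_\nu}$. For $\mu_\nu$ this follows from $\mathbb P(|X|\ge r)\le d\,\mathbb P(|X_1|\ge r/\sqrt d)$. Since $\langle v,f(X)\rangle\le|f(X)|$, Theorem 3.2(b) gives the upper bounds.

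*Lower bounds in (a) and (c).* Put $z=f^{-1}(2rv)$. For large $r$ we have $|z|\le|f^{-1}(0)|+2Lr\le3Lr$. If $|x-z|\le r/L$, then $|f(x)-2rv|\le r$, and so $\langle v,f(x)\rangle\ge r$. Therefore

$$\mathbb P(\langle v,f(X)\rangle\ge r)\ge\mathbb P(|X-z|\le r/L).$$

For (a), apply (2) with $3Lr$ in place of $r$ and $\varepsilon=1/(3L^2)$. For (c), the ball on the right has volume proportional to $r^d$. It lies in $\{|x|\le4Lr\}$, where the density of $\mu_\nu$ is at least a constant times $r^{-d(\nu+1)}$.

*Lower bound in (b).* Let $j$ be the last index with $v_j\ne0$. The function $g(x)=\langle v,f(x)\rangle$ is $L$-Lipschitz and depends only on $x_1,\dots,x_j$.

The first $j-1$ coordinates of $f(te_j)$ do not depend on $t$. The $j$-th coordinate of $f^{-1}$ recovers $t$ as an $L$-Lipschitz function of the first $j$ coordinates of $f(te_j)$. With $a=|v_j|/L$, it follows that

$$|g(te_j)-g(se_j)|=|v_j|\,|f_j(te_j)-f_j(se_j)|\ge a|t-s|.$$

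So $t\mapsto g(te_j)$ is continuous and injective, hence monotone. For one sign $\sigma\in\{\pm1\}$ we then have $g(\sigma te_j)\ge g(0)+at$ for all $t\ge0$. On the event

$$|(X_1,\dots,X_{j-1})|\le1,\qquad \sigma X_j\ge(r+L+|g(0)|)/a,$$

we get $g(X)\ge g(X_je_j)-L\ge r$. By independence, this event has probability $\Theta(r^{-\nu})$. ∎

**Proof of Proposition 3.7.** *(i) implies (ii).* Cover the closed unit ball by finitely many open balls of radius $\varepsilon/2$. Inside each, choose a nonempty open set $G_i$ bounded away from the origin. Every closed ball of radius $\varepsilon$ centred in the unit ball contains some $G_i$. The lower limit in (2) is therefore at least $\min_i m(G_i)>0$.

*(ii) implies (iii).* Taking $F=\{|x|\ge1\}$ shows that $X\in\overline{\mathcal L^1_\nu}$, so Proposition 3.6(a) applies.

*(iii) implies (i).* Suppose that $m$ does not have full support. Its support is invariant under dilations, so it misses an open cone around some unit vector $v$. Write $x^\perp=x-\langle v,x\rangle v$. For large $M$, the closed set

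$$F=\{x:\langle v,x\rangle\ge1+M|x^\perp|\}$$

lies in that cone, and so $m(F)=0$. The map $f(x)=x-M|x^\perp|v$ is bi-Lipschitz, with inverse $y\mapsto y+M|y^\perp|v$. It satisfies

$$\mathbb P(\langle v,f(X)\rangle\ge r)=\mathbb P(X/r\in F)=o(r^{-\nu}),$$

so (iii) fails. ∎
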